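# Networks of small loss near every star-shaped curve for a modified Hele-Shaw problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The neural network method of Zhao, Hao and Hu seeks a stationary Hele-Shaw boundary by minimizing the mean square residual $J_\tau$ of a boundary integral equation regularized at scale $\tau$. Their convergence theorem provides networks with $J_\tau=O(\tau)$ near a true boundary. We show that the same bound holds near curves that are not solutions. For every positive periodic $R\in C^2$ there are networks of bounded length, within uniform distance $\varepsilon$ of $R$, with $J_\tau\le K\tau/\varepsilon^3$. The stated loss bound therefore does not imply convergence to the set of solutions. In the other direction, closed curves within distance $o(\tau)$ of a $C^3$ curve have, up to $o(1)$, at least its unregularized loss. For each fixed small $\tau$ we also construct thin fingering patterns with arbitrarily small loss.

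## 1. Introduction

In a free boundary problem the domain is part of the unknown. A standard example is Hele-Shaw flow with surface tension, whose fingering patterns have been studied since Saffman and Taylor [9]. Away from radial symmetry its stationary variants are usually explored numerically, so one needs to know when a computed shape is close to a true one.

Boundary integral methods reduce such problems to an equation for the curve alone. Hao, Hu, Li and Song [3] proved convergence of a scheme with a regularized kernel for a model without surface tension. Zhao, Hao and Hu [12] included surface tension, represented the boundary by a network $r=\rho(\theta)$, and minimized a loss $J_\tau(\rho)$, where $\tau$ is the regularization length. As in [10], their convergence theorem rests on universal approximation. Starting from a $C^3$ solution, [12, Theorem 4.1] produces for each $0<\delta<1$ a network with

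$$J_\tau(\rho)\le K\delta^{1/8},\qquad\text{where }\tau=\delta^{1/8}.\tag{1.1}$$

Networks of small loss are then regarded as approximate free boundaries. This leaves two questions:

1) does (1.1) force a network of bounded length, bounded away from zero, to be near a solution?

2) does a small loss at a fixed $\tau$ determine anything about the arrangement of fingers?

Residual minimization has several known failures. Finitely many collocation points allow spurious minimizers [5]. For a high-dimensional Hamilton–Jacobi–Bellman equation, a small $L^2$ residual is compatible with a large error [11]. For certain conservation laws, minimizing sequences converge to a non-solution, with a positive limiting loss [1]. Positive results such as [7] require compactness in a topology in which the residual is continuous. We know of no earlier negative result for the method of [12]. The failure found here concerns the exact expected loss, and every $C^2$ polar graph occurs as a limit.

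Let $R$ be positive and $2\pi$-periodic. We prove the following.

- If $R\in C^2$, there are networks of bounded length with $\|\rho-R\|_\infty<\varepsilon$ and $J_\tau(\rho)\le K\tau/\varepsilon^3$ (Theorem 3.1).
- If $R\in C^3$ is not a solution and $\varepsilon$ is small and fixed, these networks satisfy (1.1) and stay a fixed distance from all solutions (Theorem 4.1).
- If $R\in C^3$ and $\tau\to0$, periodic functions with $\|\rho-R\|_\infty=o(\tau)$ satisfy $J_\tau(\rho)\ge J_0(R)-o(1)$. No bound on their derivatives is assumed (Theorem 4.2).
- At a fixed small $\tau$, networks with loss tending to zero can converge to prescribed unions of radial segments (Theorem 5.1).

The first statement resembles the flexibility discovered by Nash [8], although we do not use convex integration. We replace the curve by many small concave arcs, on which the unregularized equation is solved exactly. The potential that holds these arcs in equilibrium is generated by bundles of radial needles of width $\tau^3/\varepsilon^2$. The needles violate the equation. However, the loss is an average over the polar angle, so it ignores their sides, and the regularization hides most of the curvature at their ends.

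## 2. The free boundary problem and its discretization

### 2.1 The model problem

Fix $\mu,\beta>0$. The stationary problem of [12] is

$$\Delta\sigma=\sigma\ \text{ in }\Omega,\qquad \sigma=\mu+\kappa,\quad \partial_{\mathbf n}\sigma=\beta\ \text{ on }\Gamma=\partial\Omega.\tag{2.1}$$

Curves are oriented counterclockwise, with unit tangent $\mathbf t$ and outward normal $\mathbf n$, so that $d\mathbf t=-\kappa\mathbf n\,ds$. Put $\mathbf e(\theta)=(\cos\theta,\sin\theta)$. The *graph* of a positive function $R$ is the curve $R(\theta)\mathbf e(\theta)$. A positive periodic $R\in C^3$ is a *solution* if (2.1) holds, for some $\sigma\in C^1(\overline\Omega)$, in the domain enclosed by its graph.

### 2.2 Boundary integral formulation

Let $G(r)=K_0(r)/(2\pi)$, where $K_0$ is the modified Bessel function, and let $Q(r)=r^{-1}\big(G'(r)+\frac1{2\pi r}\big)$. On bounded intervals,

$$|G|+|Q|\le C(1+|\ln r|),\qquad |G'|+|Q'|\le C/r.\tag{2.2}$$

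Write $z=y-x$ and $D=(|z|^2+\tau^2)^{1/2}$. The residual of [12] at $x\in\Gamma$ is

$$\mathcal L_\tau(x)=\int_\Gamma\Big[\beta G(D)-\Big((\mu+\kappa(y))Q(D)-\frac{\kappa(y)-\kappa(x)}{2\pi D^2}\Big)z\cdot\mathbf n_y\Big]ds_y.\tag{2.3}$$

For a closed curve we split it as

$$\mathcal L_\tau=h_\tau+g_\tau-a_\tau\kappa,\tag{2.4}$$

where

$$h_\tau(x)=\int_\Gamma\big[\beta G(D)-\mu Q(D)\,z\cdot\mathbf n_y\big]ds_y,$$

$$g_\tau(x)=\int_\Gamma V_\tau(z)\cdot d\mathbf t(y),\qquad V_\tau(z)=\nabla_zG(D)=\Big(Q(D)-\frac1{2\pi D^2}\Big)z,$$

$$a_\tau(x)=\int_\Gamma\frac{z\cdot\mathbf n_y}{2\pi D^2}\,ds_y=\int_\Omega\frac{\tau^2}{\pi D^4}\,dy\quad(\tau>0),\qquad a_0=\frac12.$$

The second expression for $a_\tau$ follows from the divergence theorem. Its kernel $\tau^2/(\pi D^4)$ is a radial probability density. It gives mass $\tau^2/(\tau^2+\ell^2)$ to $\{|z|>\ell\}$, and mass at most $\ell/(2\tau)$ to a strip of width $\ell$. By (2.2), for bounded $z$ and $0\le\tau\le1$,

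$$|V_\tau|\le\frac CD,\qquad|\nabla V_\tau|\le\frac C{D^2},\qquad V_\tau(z)-V_0(z)=O\Big(\frac{\tau^2}{|z|^2D^2}\Big)z.\tag{2.5}$$

On a $C^3$ curve, $\mathcal L_0$ is the exterior boundary value of

$$W(x)=\int_\Gamma\big[\beta G(|z|)-(\mu+\kappa(y))\,\partial_{\mathbf n_y}G(|z|)\big]ds_y.$$

By Green's formula, the maximum principle and the jump relations [6], three conditions are equivalent: $R$ is a solution; $W=0$ outside $\overline\Omega$; and $\mathcal L_0=0$ on $\Gamma$.

### 2.3 The neural network discretization

Fix a bounded nonconstant activation function $\Psi\in C^3(\mathbb R)$. A *network* is a finite sum $\rho(\theta)=\sum a_i\Psi(b_i\theta+c_i)+d$. All our networks are positive on $[0,2\pi]$. Let $\mathcal L_\tau[\rho]$ denote (2.3) for the graph of $\rho$ over $[0,2\pi]$. The loss is

$$J_\tau(\rho)=\frac1{2\pi}\int_0^{2\pi}\mathcal L_\tau[\rho]^2\,d\theta+\sum_{k=0}^2\big(\rho^{(k)}(0)-\rho^{(k)}(2\pi)\big)^2.$$

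We use uniform sampling, as in the computations of [12]. Our upper bounds then hold for every bounded sampling density as well.

It is convenient to allow radial segments. Call a closed $C^{1,1}$ curve $r(s)\mathbf e(\theta(s))$, parametrized by arclength, *admissible* if $r>0$, $\theta'\ge0$ and $\int\theta'ds=2\pi$. Such a curve is simple. We set $J_\tau(\Gamma)=\frac1{2\pi}\int\mathcal L_\tau^2\,\theta'ds$, so radial segments have weight zero.

**Lemma 2.1.** *Let $\tau>0$ and let $\Gamma$ be admissible. There are smooth positive periodic functions $\rho_k$ whose graphs converge to $\Gamma$ in Hausdorff distance and in length, with $J_\tau(\rho_k)\to J_\tau(\Gamma)$. There are also networks with these convergence properties. If $\Psi=\cos$, they can be chosen periodic.*

*Proof.* Convolve $r(s)$ and the periodic part of $\theta(s)$ with the periodic heat kernel. The new curves have $\theta'>0$, so they are graphs of smooth periodic functions. They converge to $\Gamma$ in $C^1\cap W^{2,2}$, and hence their curvatures converge in $L^2(ds)$. Since $\tau>0$, the kernels in (2.3) are continuous, so the residuals converge in $L^2(ds)$. The weights $\theta'$ converge uniformly, which gives convergence of the losses.

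The functional $J_\tau$ is continuous on the positive functions in $C^2[0,2\pi]$, and networks are dense in that space by Theorem 7.1. For $\Psi=\cos$, use trigonometric polynomials. ∎

## 3. Networks of small loss near an arbitrary curve

In this section we construct admissible curves at distance $O(p)$ from a given positive periodic $R\in C^2$, with loss $O(\tau/p^3)$. The resulting statement is Theorem 3.1. The constants $c,C>0$ depend only on $R,\mu,\beta$. The constant $C_m$ may also depend on an integer $m$ introduced below.

### 3.1 Preliminary estimates

Consider a sector $\theta_1\le\theta\le\theta_2$ of opening $2\alpha<\pi$. The inscribed circle with center at distance $r$ from the origin has radius $b=r\sin\alpha$. Its points of tangency divide it into two arcs. We call the near arc a *valley* and the far arc a *peak*, both of *height* $r$. When they are oriented by increasing $\theta$,

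$$\int d\mathbf t=\pm\big(\mathbf e(\theta_1)+\mathbf e(\theta_2)\big),\qquad\int|d\mathbf t|\le2\pi,\tag{3.1}$$

with the plus sign for a valley.

We also need deformed valleys. Rotate the sector to $|\theta|\le\alpha$ and put $\omega=\pi/2-\alpha$. Let $\langle\cdot\rangle$ be the mean on $[-\omega,\omega]$ with weight $\cos\varphi$. Given a continuous *profile* $q$ with $\frac12\le q\le2$ and $\langle q\rangle=1$, define an arc by

$$X'(\varphi)=b\,q(\varphi)(\sin\varphi,\cos\varphi),\qquad|\varphi|\le\omega.$$

Translate it so that its two end tangents meet at the origin. The arc turns monotonically through less than $\pi$. Hence $\theta$ increases along it, and it is tangent to the sides of the sector at points $r_\pm\mathbf e(\pm\alpha)$. The condition $\langle q\rangle=1$ says that $r_++r_-=2r\cos\alpha$, so the arc lies within $Cb$ of $(r,0)$. We again call it a valley of height $r$. It satisfies (3.1).

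On this valley $\kappa=-1/(bq)$ and $d\mathbf t=(\cos\varphi,-\sin\varphi)\,d\varphi$. At $x=X(\varphi)$, its own contribution to the leading part of $\mathcal L_0$ is therefore

$$-\frac{\kappa(x)}2-\int_{\text{valley}}\frac{z\cdot d\mathbf t}{2\pi|z|^2}=\frac1b\Big(\frac1{2q(\varphi)}+I[q](\varphi)\Big),\tag{3.2}$$

where

$$I[q](\varphi)=\frac1{2\pi}\int_{-\omega}^\omega k_q(\varphi,\psi)\,d\psi,\qquad k_q(\varphi,\psi)=\frac{\int_\varphi^\psi q(\xi)\sin(\psi-\xi)\,d\xi}{\big|\int_\varphi^\psi q(\xi)e^{i\xi}\,d\xi\big|^2}.$$

**Lemma 3.1.** *There is an absolute constant $\eta\in(0,\frac1{20}]$ with the following property. Let $\alpha\le\frac1{10}$ and*

$$\mathcal K=\{(q,\lambda)\in C[-\omega,\omega]\times\mathbb R:\ \langle q\rangle=1,\ \operatorname{osc}q\le\eta,\ 0.7\le\lambda\le0.8\}.$$

*If $(q,\lambda)\in\mathcal K$ and $f$ is continuous with $\|f\|_\infty\le\eta/20$, then exactly one $(\tilde q,\tilde\lambda)\in\mathcal K$ satisfies*

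$$\frac1{2\tilde q}+I[q]=\tilde\lambda+f.$$

*It depends continuously on $(q,f)$. As $(q,\lambda)$ ranges over $\mathcal K$, the kernels $k_q$ are uniformly bounded and the functions $I[q]$ are equicontinuous.*

*Proof.* Write $q=1+u$. Since $\langle u\rangle=0$, we have $\|u\|_\infty\le\eta$. Put $N=1-\cos(\psi-\varphi)\ge2\pi^{-2}|\psi-\varphi|^2$ and

$$u_1=\frac1N\int_\varphi^\psi u(\xi)\sin(\psi-\xi)\,d\xi,\qquad u_2=\frac1N\int_\varphi^\psi u(\xi)\sin(\xi-\varphi)\,d\xi.$$

Because $|\psi-\varphi|<\pi$, both are averages of $u$ with nonnegative weights. Expanding the square in the denominator of $k_q$ gives

$$k_q=\frac{1+u_1}{2\big(1+u_1+u_2+O(\eta^2)\big)}=\frac{1-u_2}2+O(\eta^2).$$

For small $\eta$, this expansion shows that $k_q$ is bounded and depends continuously on $q$, uniformly in $(\varphi,\psi)$. Away from $\varphi=\psi$, it is uniformly Lipschitz in $\varphi$. Equicontinuity of the functions $I[q]$ follows.

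We also obtain $I[q]=\frac\omega{2\pi}(1-\bar u)+O(\eta^2)$, where $\min u\le\bar u(\varphi)\le\max u$. Note that $\frac\omega{2\pi}=\frac14-\frac\alpha{2\pi}$. Thus, if $\eta$ is small, $F=I[q]-f$ satisfies

$$\operatorname{osc}F\le\frac\eta4+\frac\eta{10}+O(\eta^2)\le0.4\,\eta,\qquad 0.2\le F\le0.3.$$

The mean $\big\langle 1/(2\tilde\lambda-2F)\big\rangle$ is strictly decreasing for $\tilde\lambda\in[0.7,0.8]$. It is at least $1$ at the left endpoint and at most $1$ at the right endpoint. This determines $\tilde\lambda$ and $\tilde q=1/(2\tilde\lambda-2F)$, continuously in $F$.

Finally, $\operatorname{osc}(1/\tilde q)\le0.8\eta$, and $\tilde q$ takes the value $1$. Hence $\operatorname{osc}\tilde q\le0.8\eta/(1-0.8\eta)^2\le\eta$. ∎

By the *field* of an arc at $x$ we mean its contribution $\int V_0(y-x)\cdot d\mathbf t(y)$ to $g_0(x)$. Radial segments have no field.

**Lemma 3.2.** *Consider valleys and peaks in a sector $|\theta-\theta_0|\le p$. Assume that they and $x$ lie in a fixed bounded set, and let $\ell\ge p$.*

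*(a) If $|y-x-d\,\mathbf e(\theta_0)|\le\ell\le d/2$ on an arc, its field is $\mp\frac1{\pi d}+O(1+\ell/d^2)$, with the minus sign for a valley.*

*(b) An arc at distance at least $d$ from $x$ has field $O(1/d)$. If a valley and a peak are both at distance at least $d$, and their union has diameter at most $\ell$, their total field is $O(\ell/d^2)$.*

*Proof.* For (a), use (3.1), (2.5) and $V_0(d\,\mathbf e)=-\mathbf e/(2\pi d)+O(1)$. The first bound in (b) is immediate from (2.5).

For the second, (2.5) gives $|V_0(z)-V_0(z')|\le C|z-z'|/d^2$ when $|z|,|z'|\ge d$. We may therefore replace $V_0$ by its value at one point of the pair, at a cost $O(\ell/d^2)$. By (3.1), the integral of $d\mathbf t$ over the pair is $O(p)$. The remaining term is $O(p/d)=O(\ell/d^2)$. ∎

### 3.2 Construction of the curve

Let $m$ be a large integer. Let $M$ be a multiple of $m^4$ such that $p=2\pi/M\le m^{-9}$, and let $0<w\le p^2$. For $j\in\mathbb Z/M\mathbb Z$, let $i_j\in\{0,\dots,m^4-1\}$ be the residue of $j$ modulo $m^4$. Set

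$$r_j=R(jp)+i_jm^4p,\qquad z_j=r_j\mathbf e(jp).$$

We divide the $j$th *cell* $jp\le\theta\le(j+1)p$ into sectors and place one arc in each. In order of increasing $\theta$, the arcs are as follows.

| Arcs | Opening of each sector | Heights |
|---|---|---|
| peak $P_j$ | $w$ | $\max(r_{j-1},r_j)+m^3p$ |
| valley $A_j$ | $4\alpha$ | $r_j$ |
| lower bundle: $m$ pairs (peak, valley) | $w$ | $r_j+m^2p+2d_j'$ and $r_j+m^2p+d_j'$ |
| upper bundle: $m^3$ pairs (peak, valley) | $w$ | $r_j+2d_j$ and $r_j+d_j$ |
| peak $P_j'$ | $w$ | $r_j+2d_j$ |
| valley $B_j$ | $2\alpha$ | $r_j+m^2p$ |

Here $6\alpha+(2m^3+2m+2)w=p$, so $p/7\le\alpha\le p/6$. The arcs of opening $w$ are circular and are called *thin*. The valleys $A_j$ and $B_j$ are called *wide*. Their scales are

$$b_{A_j}=r_j\sin2\alpha,\qquad b_{B_j}=(r_j+m^2p)\sin\alpha.$$

Each wide valley carries an unknown pair $(q,\lambda)$ in the corresponding set $\mathcal K$. The function $q$ is its profile. The numbers $\lambda$ position the bundles through

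$$\frac{m^3}{2\pi d_j}=\frac{\lambda_{A_j}}{b_{A_j}},\qquad\frac m{2\pi d_j'}=\frac{\lambda_{B_j}}{b_{B_j}}-\frac{\lambda_{A_j}}{b_{A_j}}.\tag{3.3}$$

For large $m$ we have $b_{A_j}\ge\frac32b_{B_j}$. Both right-hand sides are then comparable to $1/p$, and

$$c\,m^3p\le d_j\le Cm^3p,\qquad c\,mp\le d_j'\le Cmp.$$

Peaks and valleys alternate, and each peak is higher than its two neighbors by at least $cmp$. On any arc, the distance to the origin differs from the height by at most $Cp$. Thus, for large $m$, joining consecutive arcs along their common rays gives an admissible curve $\Gamma$.

Each cell contains at most $C_m$ arcs and segments, each of length at most $C_mp$. Each piece is convex, so its length inside any disk of radius $s$ is at most $2\pi s$. Together with (2.2), these facts give

$$\sup_{y\in\Gamma}\big||y|-R(\arg y)\big|\le C_mp,\qquad\operatorname{length}\Gamma\le C_m,\qquad|h_\tau|\le C_m|\ln p|\quad(0\le\tau\le1).\tag{3.4}$$

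The heights $r_j$ were chosen to separate the cells. With $|j-l|$ denoting cyclic distance,

$$|z_j-z_l|\ge c\,p\max(m^4,|j-l|)\qquad(j\ne l).\tag{3.5}$$

Indeed, the angular distance is $p|j-l|$, which is at least $m^4p$ if $i_j=i_l$. If $i_j\ne i_l$, the Lipschitz function $|y|-R(\arg y)$ differs by at least $m^4p$ at the two points.

All arcs of cell $l$ lie within $Cm^3p$ of $z_l$, with one exception: when $i_l=0$, the peak $P_l$ lies within $Cm^3p$ of $z_{l-1}$.

### 3.3 Solving the equation on the wide valleys

On a wide valley with data $(b,q,\lambda)$, define $f$ by

$$b\,\mathcal L_0(X(\varphi))=\frac1{2q(\varphi)}+I[q](\varphi)-\lambda-f(\varphi),\tag{3.6}$$

where $\mathcal L_0$ is given by (2.4). The function $f$ depends on the unknowns of all cells.

**Lemma 3.3.** *For large $m$ and every choice of the unknowns, $\|f\|_\infty\le C/m+C_m\,p|\ln p|$.*

*Proof.* Let $x\in A_j\cup B_j$. By (3.5), arcs near a point $z_l\ne z_j$ are at distance at least $cm^4p$ from $x$. For arcs near $z_j$ we compare heights. It follows that every arc not containing $x$ is at distance at least $cm^2p$ from $x$. The only exception is the lower bundle of cell $j$ when $x\in B_j$, which is at distance at least $cmp$. We now add the fields.

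*The upper bundle of cell $j$.* Apply Lemma 3.2(a) with $\ell=Cm^2p$ and $d=d_j,2d_j$. The total field is

$$m^3\Big(-\frac1{\pi d_j}+\frac1{2\pi d_j}\Big)+O\Big(m^3+\frac{m^5p}{d_j^2}\Big)=-\frac{m^3}{2\pi d_j}+O\Big(\frac1{mp}\Big).$$

*The lower bundle of cell $j$.* If $x\in B_j$, the same argument with $\ell=Cp$ gives $-\frac m{2\pi d_j'}+O(\frac1{mp})$. If $x\in A_j$, Lemma 3.2(b) bounds the field by $Cm\cdot mp/(m^2p)^2=C/(m^2p)$.

By (3.3), in both cases the two bundles together contribute $-\lambda/b+O(\frac1{mp})$.

*The remaining arcs of cell $j$.* The peaks $P_j,P_j'$ and the other wide valley contribute $O(\frac1{m^2p})$.

*The other cells, apart from the pairs $(P_l,A_l)$ with $i_l=0$.* In cell $l$ these arcs form at most $3m^3$ peak–valley pairs. Each pair has diameter at most $Cm^3p$ and distance at least $c|z_l-z_j|$ from $x$. Their total field is thus at most $Cm^6p\sum_{l\ne j}|z_l-z_j|^{-2}$.

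By (3.5), the indices with $|l-j|\ge m^8$ contribute at most $C/(m^8p^2)$ to this sum. There are at most $2m^8$ other points. They are $cm^4p$-separated, so the $k$th nearest to $z_j$ is at distance at least $c\sqrt k\,m^4p$. They contribute at most $C\ln m/(m^8p^2)$. The field is therefore $O(\frac{\ln m}{m^2p})$.

*The pairs $(P_l,A_l)$ with $i_l=0$ and $l\ne j$.* At most two have $|l-j|<m^4$, and these contribute $O(\frac1{m^2p})$. The others have diameter at most $Cm^8p$ and distance at least $cp|l-j|$ from $x$. The geometric mean of the two bounds in Lemma 3.2(b) shows that their total field is at most

$$C\sum_{k\ge1}\frac{(m^8p)^{1/2}}{(km^4p)^{3/2}}\le\frac C{m^2p}.$$

The valley containing $x$, together with the term $-\kappa/2$, contributes (3.2) plus an $O(1)$ term from $Q(|z|)z$. Finally, $h_0$ is bounded by (3.4). Multiplying by $b\le Cp$ proves the lemma. ∎

**Lemma 3.4.** *There are $m$ and $p_0>0$, depending only on $R,\mu,\beta$, such that for all allowed $p\le p_0$ and $0<w\le p^2$ the unknowns can be chosen with $\mathcal L_0=0$ on every wide valley.*

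*Proof.* Choose $m$, and then $p_0$, so that Lemma 3.3 gives $\|f\|_\infty\le\eta/20$. Fix $p$ and $w$. Apply Lemma 3.1 on each wide valley, with $f$ from (3.6). This defines a map of the product of the $2M$ closed convex sets $\mathcal K$ into itself.

By (3.2), the function $-(f+\lambda)/b$ is the sum of three terms evaluated at $X(\varphi)$: the potential $h_0$, the fields of the other arcs, and the integral of $Q(|z|)z\cdot d\mathbf t$ over the valley itself. The first has a kernel with at most a logarithmic singularity. The second involves arcs at a positive distance. The third has a continuous kernel.

All pieces of $\Gamma$, parametrized on fixed intervals, vary continuously in $C^1$ with the unknowns and obey the length bounds preceding (3.4). Hence $f$ depends continuously on the unknowns in the uniform norm, and the functions $f$ are equicontinuous. By Lemma 3.1 and the Arzelà–Ascoli theorem, the map is continuous and has precompact image. Theorem 7.2 gives a fixed point, at which the right-hand side of (3.6) vanishes. ∎

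### 3.4 The loss estimate

From now on $m$ is fixed and is absorbed into the constants.

**Lemma 3.5.** *If $p\le p_0$, $0<\tau\le p^3$ and $w=\tau^3/p^2$, the curve of Lemma 3.4 satisfies $J_\tau(\Gamma)\le C\tau/p^3$.*

*Proof. Wide valleys.* Let $x$ lie on a wide valley, at distance $\ell(x)$ from the sides of its sector. Since $\mathcal L_0(x)=0$, it suffices to compare $\mathcal L_\tau$ with $\mathcal L_0$.

There are $O(1/p)$ convex pieces. On each, the integral of $\ln(D/|z|)$ is $O(\tau)$. Thus (2.2) gives $|h_\tau-h_0|\le C\tau/p$.

The other arcs are at distance at least $cp$. By (2.5), they contribute at most $C\tau^2/p^4$ to $g_\tau-g_0$. On the valley itself, the boundedness of $k_q$ gives $|z\cdot\mathbf n_y|\le C|z|^2/p$, and $|\kappa|\le C/p$. Its contribution is therefore at most $Cp^{-2}\int\tau^2D^{-2}ds\le C\tau/p^2$.

Within distance $\ell(x)$ of $x$, the complement of $\Omega$ coincides with the convex part of the sector beyond the valley. This convex set lies on one side of the tangent line at $x$, and it contains the tangent disk of radius $b/2$. So, for $s<\ell(x)$, the fraction of the circle $|z|=s$ lying in $\Omega$ is $\frac12+O(s/p)$. Consequently

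$$\Big|a_\tau(x)-\frac12\Big|\le\frac{C\tau}p+\frac{\tau^2}{\tau^2+\ell(x)^2}.$$

Combining these estimates,

$$|\mathcal L_\tau(x)|\le\frac{C\tau}{p^2}+\frac Cp\,\frac{\tau^2}{\tau^2+\ell(x)^2}.$$

The distance $\ell(x)$ is comparable to the angular distance from the sides. Squaring and integrating over the $O(1/p)$ wide sectors gives at most $C\tau^2/p^4+C\tau/p^3\le C\tau/p^3$.

*Thin arcs.* Let $x$ lie on a thin arc. It is higher, by at least $cp$, than the two wide valleys flanking its block of thin sectors. Within distance $cp$ of $x$, the domain is thus contained in a strip of width $Cw$. Hence

$$a_\tau(x)\le C\Big(\frac w\tau+\frac{\tau^2}{p^2}\Big)\le\frac{Cw}\tau.$$

Since $|\kappa(x)|\le C/w$, we obtain $|a_\tau\kappa|\le C/\tau$.

In $g_\tau(x)$, the cell of $x$ and its two neighbors contribute at most $C/\tau$. The other cells contribute at most $C/p^2\le C/\tau$. With (3.4), this gives $|\mathcal L_\tau(x)|\le C/\tau$. The thin sectors have total opening at most $Cw/p$, so they contribute at most $Cw/(p\tau^2)=C\tau/p^3$ to the loss. ∎

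**Theorem 3.1.** *Let $\mu,\beta>0$, and let $R\in C^2$ be positive and $2\pi$-periodic. There is $K=K(R,\mu,\beta)$ such that, for all $\varepsilon,\tau\in(0,1]$, some network $\rho$ has a graph of length at most $K$ and satisfies*

$$\|\rho-R\|_{L^\infty[0,2\pi]}<\varepsilon,\qquad J_\tau(\rho)\le K\frac\tau{\varepsilon^3}.$$

*The same holds with a smooth positive periodic function in place of a network.*

*Proof.* Choose an allowed $p\le p_0$, comparable to $\varepsilon$, for which the first bound in (3.4) is at most $\varepsilon/2$. If $\tau\le p^3$, apply Lemma 2.1 to the curve of Lemma 3.5.

If $\tau>p^3$, apply Lemma 2.1 to the graph of $R$. On this graph $|z\cdot\mathbf n_y|\le C|z|^2$, so (2.3) gives $J_\tau(R)\le C\le C\tau/p^3$. ∎

Taking $\varepsilon=\tau^{1/4}$, we see that every such $R$ is a uniform limit, as $\tau\to0$, of networks with bounded length and vanishing loss.

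## 4. Lower bounds

We first show that the networks above can stay away from every solution. We then show that the loss of a curve cannot be reduced appreciably by perturbations of size $o(\tau)$.

### 4.1 Preliminary estimates

Fix a positive periodic $R\in C^3$. Let $\rho\in C^2$ be periodic, with $\|\rho-R\|_\infty\le\varepsilon\le\frac12\min R$. Put $X=\rho\mathbf e$ and $X_0=R\mathbf e$, and define

$$\psi=\arctan\frac{\rho'}\rho,\qquad\psi_0=\arctan\frac{R'}R,\qquad v=\ln\frac\rho R,\qquad S=\sin\psi-\sin\psi_0.$$

With $\mathbf e^\perp=\mathbf e'(\theta)$, we have

$$\mathbf t=\sin\psi\,\mathbf e+\cos\psi\,\mathbf e^\perp,\qquad\rho\kappa_\rho=\cos\psi-(\sin\psi)'.\tag{4.1}$$

Also $|v|\le C\varepsilon$, and $v'=\tan\psi-\tan\psi_0$ has the sign of $S$. Since $\psi_0$ stays away from $\pm\pi/2$,

$$|S|\le|v'|\le C(|S|+S^2|v'|),\qquad|\psi-\psi_0|\le C|S|,\qquad|X'-X_0'|\le C(\varepsilon+|v'|).\tag{4.2}$$

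For the upper bound on $|v'|$, use the first term when $|S|$ is small and the second term otherwise. The constants do not depend on $\rho$.

### 4.2 Distance from the set of solutions

**Theorem 4.1.** *Suppose that the positive periodic function $R\in C^3$ is not a solution. For every sufficiently small $\varepsilon>0$ there is $K$ with the following property. For all $0<\delta<1$ and $\tau=\delta^{1/8}$, some network of length at most $K$ satisfies*

$$\|\rho-R\|_\infty<\varepsilon,\qquad J_\tau(\rho)\le K\delta^{1/8},\qquad\|\rho-R_*\|_\infty>\varepsilon\ \text{ for every solution }R_*.$$

*Proof.* By Theorem 3.1, it suffices to show that some uniform neighborhood of $R$ contains no solution. Suppose that the function $\rho$ of Section 4.1 is a solution.

Since $\partial_{\mathbf n}\sigma>0$, the minimum of $\sigma$ is attained in the interior, where $\sigma=\Delta\sigma\ge0$. Thus $\kappa_\rho\ge-\mu$, and (4.1) gives $S'\le C$. Periodicity then gives $\int|S'|\le C$. Therefore

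$$\int Sv'=-\int S'v\le C\varepsilon.$$

By (4.2), $\int|X'-X_0'|\le C\sqrt\varepsilon$.

As $R$ is not a solution, its potential satisfies $W_R(x)\ne0$ at some exterior point $x$. Integration by parts gives

$$W(x)=\int_\Gamma\big[\beta G-\mu\,\mathbf n\cdot\nabla_yG-\mathbf t\cdot(\nabla_y^2G)\,\mathbf t\big]ds.$$

Written with respect to $d\theta$, the integrand is smooth in $X$, and Lipschitz and homogeneous of degree one in $X'$. Hence $|W_\rho(x)-W_R(x)|\le C\sqrt\varepsilon$ for small $\varepsilon$. But $W_\rho(x)=0$, a contradiction when $\varepsilon$ is small. ∎

### 4.3 A lower bound for the loss

**Theorem 4.2.** *Let $R\in C^3$ be positive and periodic. For every $\gamma>0$ there is $c>0$ such that*

$$J_\tau(\rho)\ge J_0(R)-\gamma$$

*whenever $0<\tau\le c$ and $\rho\in C^2$ is periodic with $\|\rho-R\|_\infty\le c\tau$. Here $J_0(R)>0$ unless $R$ is a solution.*

*Proof.* Let $\|\cdot\|$ be the norm of $L^2(0,2\pi)$, and put $\Lambda=1+\|S'\|$. Below, $o(1)$ tends to zero as $\tau\to0$ and $\varepsilon/\tau\to0$, uniformly in $\rho$. We write $F_1\approx F_2$ if $\|F_1-F_2\|=o(1)\Lambda$. The angles of $x$ and $y$ are $\hat\theta$ and $\theta$, and angular distances are taken modulo $2\pi$.

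*Step 1: interpolation.* As in the Gagliardo–Nirenberg inequality,

$$\int S^4\le\int S^3v'=-3\int vS^2S'.$$

Thus $\|S^2\|\le C\varepsilon\Lambda$, and in particular $S\approx0$.

Put $\chi(\theta)=(\tau^2+|\theta|^2)^{-1}$. Then $D^{-2}\le C\chi(\theta-\hat\theta)$, $\int\chi\le\pi/\tau$ and $|\chi'|\le\chi/\tau$. Since $S^2|v'|=S|S|v'$, integration by parts gives

$$\chi*(S^2|v'|)\le C\varepsilon\,\chi*|S'|+C\frac\varepsilon\tau\,\chi*S^2.$$

By Young's inequality,

$$\big\|\chi*\big(S^2(1+|v'|)\big)\big\|\le C\frac\varepsilon\tau\Lambda.\tag{4.3}$$

Moreover, for every fixed $H\in L^2((0,2\pi)^2)$,

$$\int H(\cdot,\theta)S'(\theta)\,d\theta\approx0.\tag{4.4}$$

For smooth periodic $H$, integrate by parts and use $S\approx0$. The general case follows by approximating $H$ in $L^2$.

*Step 2: the terms $h_\tau$ and $a_\tau\kappa$.* In $h_\tau[\rho]$, replacing $X'$ by $X_0'$ causes an error of at most

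$$C\int(1+|\ln D|)\big(\varepsilon+|S|+S^2|v'|\big)d\theta.$$

The kernel is bounded both by $C(1+|\ln|\theta-\hat\theta||)$ and by $C\chi$. So the error is $\approx0$ by Step 1. Replacing $X$ by $X_0$ then costs $O(\varepsilon/\tau)$. Hence $h_\tau[\rho]\approx h_\tau[R]$.

The area formula for $a_\tau$ gives $a_\tau[\rho]=a_\tau[R]+O(\varepsilon/\tau)=\frac12+o(1)$ uniformly. By (4.1) and (4.2),

$$a_\tau[\rho]\,\kappa_\rho\approx\frac{\kappa_R}2-\frac{S'}{2R}.$$

*Step 3: the term $g_\tau$.* Let $\mathbf t_0,\mathbf n_0$ be the tangent and normal of $X_0$. By (4.1) and (4.2),

$$\mathbf t=\mathbf t_0+\zeta\mathbf n_0+E,\qquad\zeta=\frac S{\cos\psi_0},\qquad|E|\le CS^2.$$

After integration by parts, (2.5) bounds the contribution of $E$ by $C\chi*(S^2(1+|v'|))$. This is $\approx0$ by (4.3).

In the other terms, replace the kernel by $V^0=V_\tau(X_0(\theta)-X_0(\hat\theta))$. The error is at most $C\varepsilon\,\chi*(1+|S'|)\approx0$. Let $D_0$ be the value of $D$ on $X_0$. Since $\mathbf n_0'=\kappa_RX_0'$ and $V^0\cdot X_0'=\partial_\theta G(D_0)$,

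$$g_\tau[\rho]-g_\tau[R]\approx\int(V^0\cdot\mathbf n_0)\,\zeta'\,d\theta-\int G(D_0)(\kappa_R\zeta)'\,d\theta.$$

The kernel $V^0\cdot\mathbf n_0$ is uniformly bounded, and $G(D_0)$ is dominated by a logarithm. Both converge in $L^2((0,2\pi)^2)$ as $\tau\to0$. By (4.4) and $S\approx0$, the right-hand side is $\approx0$.

*Step 4: conclusion.* By dominated convergence, $h_\tau[R]+g_\tau[R]\to h_0[R]+g_0[R]$ in $L^2$. We have therefore shown that

$$\mathcal L_\tau[\rho]\approx\mathcal L_0[R]+\frac{S'}{2R}.$$

By (4.4), the inner product of the two terms on the right is $o(1)\Lambda$. Consequently

$$\|\mathcal L_\tau[\rho]\|^2\ge\|\mathcal L_0[R]\|^2+\Big\|\frac{S'}{2R}\Big\|^2-o(1)\Lambda^2\ge\|\mathcal L_0[R]\|^2-o(1).$$

The last assertion of the theorem follows from Section 2.2. ∎

**Remark 4.1.** Let $\mathcal E(\varepsilon,\tau)$ be the infimum of $J_\tau$ over positive periodic $C^2$ functions within uniform distance $\varepsilon$ of $R\in C^3$. As $\tau\to0$, Theorems 3.1 and 4.2 give

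$$\mathcal E(\varepsilon,\tau)\to0\quad\text{if }\varepsilon/\tau^{1/3}\to\infty,\qquad\mathcal E(\varepsilon,\tau)\to J_0(R)\quad\text{if }\varepsilon/\tau\to0.$$

## 5. Fingering patterns at a fixed regularization

The fingering computations in [12] use $\tau=10^{-3}$, $\mu=20$ and $\beta\approx9.4$. The next theorem covers these values.

**Theorem 5.1.** *Fix $0<\tau\le\frac1{10}$ with $\beta\tau\le\frac1{20}$. Let $\Sigma$ be a union of $k\ge2$ segments from the origin, with distinct directions $\theta_i$ and lengths $L_i>0$. Assume that $L_1>3\tau$ and that the angle between consecutive directions is at most $\pi$. Then there are networks whose graphs converge to $\Sigma$ in Hausdorff distance and whose losses $J_\tau$ tend to zero.*

*Proof.* Put $F(r)=G(\sqrt{r^2+\tau^2})$ and $\Phi(r)=\beta\int_0^rF-F'(r)$. Then $\Phi(r)>0$ for $r>0$. Using $\int_0^\infty G=\frac14$ and $e^{-s}\le sK_1(s)\le1$, we find

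$$\Phi(3\tau)-\Phi(\tau)\le\frac\beta4+\frac3{20\pi\tau}-\frac{e^{-\sqrt2\,\tau}}{4\pi\tau}<0.$$

For a large integer $N$, the intermediate value theorem gives $r_*\in(\tau,3\tau)$ such that

$$\sum_i\Phi(L_i)+N\big(\Phi(r_*)-\Phi(\tau)\big)=0.\tag{5.1}$$

Let $b>0$ be small. At each direction $\theta_i$, place a peak of height $L_i$ in a sector of opening $b^2$. After the first peak, insert $N$ pairs, each consisting of a valley of height $\tau$ and a peak of height $r_*$, again in sectors of opening $b^2$. The remaining $k$ sectors have opening less than $\pi$. In each of them, use the valley of the inscribed circle of radius $b$. These $k$ valleys lie within $O(b)$ of the origin.

Joining the arcs radially gives admissible curves that converge to $\Sigma$ as $b\to0$. Their enclosed area is $O(b^2)$, so $a_\tau=O(b^2)$, where constants may now depend on $\tau$, $\Sigma$ and $N$. Thus $a_\tau\kappa=O(1)$ on the thin arcs. The terms $h_\tau$ and $g_\tau$ are bounded, so these arcs contribute $O(b^2)$ to the loss.

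On the $k$ central valleys, $a_\tau\kappa=O(b)$ and $x\to0$. Since $y\cdot\mathbf n=0$ on radial segments and $V_\tau(0)=0$, we have, uniformly on these valleys,

$$h_\tau\to2\beta\Big(\sum_i\int_0^{L_i}F+N\int_\tau^{r_*}F\Big),\qquad g_\tau\to-2\sum_iF'(L_i)-2N\big(F'(r_*)-F'(\tau)\big).$$

The two limits add to zero by (5.1). Hence the loss tends to zero, and Lemma 2.1 supplies the networks. ∎

**Remark 5.1.** Unlike the curves of Theorem 3.1, these patterns have vanishing area. The theorem shows that small loss alone does not select the number, directions or lengths of fingers, subject to its hypotheses. It does not decide whether the particular shapes computed in [12] are close to solutions.

## 6. Conclusion

The loss bound (1.1) is attained in every uniform neighborhood of every $C^2$ polar graph. It cannot be turned into an error estimate for the boundary, even with bounds on length and on distance from the origin. By contrast, closed curves within $o(\tau)$ of a $C^3$ non-solution retain a positive loss.

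Two ranges remain open. We have not treated distances between $\tau$ and $\tau^{1/3}$. Also, the estimates inside the proof in [12] give the smaller loss $O(\tau^2|\ln\tau|^2)$ near a true solution, and we do not know whether loss $o(\tau)$ forces smooth positive uniform limits to be solutions.

Theorem 3.1 is asymptotic, and its constant has not been estimated numerically. We do not bound the width of the networks, and we do not claim that gradient descent finds them.

## 7. Appendix

**Theorem 7.1** (Hornik [4, Theorem 3]). *If $\Psi\in C^k(\mathbb R)$ is bounded and nonconstant, the finite sums $\sum a_i\Psi(b_i\theta+c_i)$ are dense in $C^k(I)$ for every compact interval $I$.*

**Theorem 7.2** (Schauder; see [2, Corollary 11.2]). *A continuous map of a nonempty closed convex subset of a Banach space into itself has a fixed point if its image is precompact.*
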